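# When the starting solution matters: randomized $k$-opt under random weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize, up to polylogarithmic factors, the weight of the solution found by $k$-opt in terms of the edge weights of its starting solution. Here $k$ is fixed, every step is a uniformly random improving sequential exchange of at most $k$ edges, and the weights outside the starting solution are independent exponential variables, possibly slightly shifted. We apply the characterization to the symmetric TSP, the asymmetric TSP with odd $k$, and matching problems. From a random start the search stops, with high probability, at weight $\Theta(n^{1/k})$. Even $\exp(n^{\varepsilon})$ restarts, for a small $\varepsilon>0$, do not change this, although the greedy algorithm alone attains $O(\log n)$. In this model a starting solution should be judged by a concave function of its edge weights, and not by its total weight or its rank.

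*Keywords:* Local search; Greedy algorithm; Traveling salesman problem; Random weights

## 1. Introduction

A local search has to begin somewhere, and the greedy solution is a common choice. Bang-Jensen, Gutin and Yeo [2] characterized the independence systems in which the greedy algorithm may return the unique worst base when the weights have a finite range. They concluded that it may be unsuitable even as a source of starting solutions, and recommended more robust alternatives. Their theorems, however, concern the starting solution itself. They leave open the question behind the recommendation: which property of a start decides how well the local search ends?

Experiments show that the start can matter greatly. On random distance matrices, 2-opt does much better from greedy tours than from random ones [9]. Much of the theory treats the worst local optimum or the longest run, see, e.g., [4,6]. For independent uniform weights, Engels and Manthey [5] bounded the expected approximation ratio of 2-opt from above by $\sqrt n$, up to logarithmic factors. Manthey and van Rhijn [12] bounded the expected number of 2-optimal tours. Such results do not say which local optimum is reached, and the optimal tour is itself a local optimum of bounded weight [10,15]. We know of no earlier polynomial lower bound, in this model, for the tour that $k$-opt reaches from a random start.

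In this paper we answer the question for independent exponential weights and the rule that chooses an improving exchange uniformly at random. Let $\theta=n^{1/k-1}$, let $\alpha\in(0,1)$ be the root of
$$(\alpha+1)(\alpha+2)\cdots(\alpha+k)=k\cdot k!,$$
and let $\varphi(x)=\min\{x,\theta^{1-\alpha}x^{\alpha}\}$. For $k=2$ we have $\alpha=(\sqrt{17}-3)/2$. Theorem 4.2 states that, up to polylogarithmic factors, the search started at $T_0$ ends at weight
$$\min\Big\{\sum_{e\in T_0}\varphi(w(e)),\ n^{1/k}\Big\}.$$
The weights on $T_0$ are arbitrary, apart from mild bounds on their size. The other weights must be, given the construction of $T_0$, independent exponential variables with small shifts. Theorem 4.1 removes the polylogarithmic factors when half of the starting edges weigh at least $\theta$.

We give two applications to the symmetric TSP (STSP) and, for odd $k$, the asymmetric TSP (ATSP). First, every start taken from a family of at most $\exp(n^\varepsilon)$ tours chosen without regard to the weights leads to weight $\Theta(n^{1/k})$. This includes starts with strong worst-case domination guarantees [8,13]. Second, we determine how many badly chosen last edges a greedy tour can afford. For 2-opt, up to $n^{0.219}$ arbitrary edges leave the final weight polylogarithmic, while $n^{0.72}$ of them make the start about as bad as a random one. The same results hold for the assignment and perfect matching problems.

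The main difficulty is that every rejected exchange conditions the weights of edges that the search may need later. We control this with Harris' inequality and by showing that no vertex is changed often. Heavy edges then break up as in a fragmentation process, whose Malthusian exponent is $\alpha$. This notion is standard [3], and the value for $k=2$ is familiar from the analysis of quadtrees [7].

For practice, the lesson is that worst-case robustness of a start does not predict the outcome of local search. In the model studied here, a few very heavy edges are repaired almost for free, while many moderately heavy edges are not repaired at all.

## 2. Terminology and notation

Throughout, $k\ge2$ is fixed and $n$ is large. Let $K$ be a graph with at most $2n$ vertices and edge set $E$. Let $(E,\mathcal F)$ be an independence system all of whose bases have $n$ edges.

An *exchange* for a base $T$ is a pair $X=(R_X,F_X)$ with $R_X\subseteq T$, $F_X\subseteq E-T$ and $|R_X|=|F_X|\le k$, such that $(T-R_X)\cup F_X$ is a base and $R_X\cup F_X$ is a closed trail alternating between the two sets. These are the sequential exchanges of [11]. For $k\le3$ they include all changes of at most $k$ edges. We say that $X$ *removes* $R_X$, *inserts* $F_X$ and *touches* the vertices of its trail. A given set is removed by $O(1)$ exchanges. We assume the following.

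(B1) Each vertex has the same degree, 1 or 2, in all bases, and no base contains a cycle of length at most $2k$.

(B2) Any $k$ edges of a base $T$ at pairwise distance at least 2 in $T$ form the removed set of an exchange for $T$.

Put $S_X=w(R_X)$. The *driver* of $X$ is the heaviest edge of $R_X$, with ties broken by a fixed order, and $h_X$ is its weight. The exchange is *improving* if $w(F_X)<S_X$. The algorithm *$k$-opt* performs a uniformly random improving exchange as long as one exists. Its output is denoted by $T_\infty$.

Let $\ln^2n\le L\le n^{\varepsilon_0}$, where $\varepsilon_0=\varepsilon_0(k)>0$ is small. An *$L$-start* consists of a base $T_0$, fixed weights in $[0,L]$ on its edges, and *shifts* $\ell(f)\ge0$ for $f\notin T_0$ whose sum at every vertex is at most $L$. The remaining weights are $w(f)=\ell(f)+\xi_f$, where the $\xi_f$ are independent exponential variables of mean 1.

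We write $\bar x=\min\{x,1\}$ and note that $n^{k-1}\theta^k=1$ and $n\theta=n^{1/k}$. The positive constants $c,C$ depend only on $k$ and may change from line to line. The notation $\tilde O$ hides a factor $L^{O(1)}$, and $\varepsilon_0$ is so small that each such factor is at most $n^{1/(10k)}$. An event holds *w.o.p.* if its probability is at least $1-e^{-cL}$. An intersection of polynomially many such events again holds w.o.p.

We use two standard facts. *Harris' inequality* says that, under a product measure, conditioning on an increasing event does not raise the probability of a decreasing event. Next, let $N_t$ be a sum of jumps in $[0,1]$ with continuous compensator $A_t$. Since $\exp(\lambda N_t-(e^\lambda-1)A_t)$ is a supermartingale for $\lambda=\pm1$, w.o.p.
$$N_t\le2A_t+L\quad\text{and}\quad A_t\le2N_t+2L\qquad\text{for all }t.\tag{1}$$

## 3. The course of the search

Fix an $L$-start. Give every exchange an independent Poisson clock of rate 1. When the clock of an exchange for the current base $T_t$ rings, the exchange is performed if it is improving and *rejected* otherwise. The resulting sequence of bases is that of $k$-opt.

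An edge is *known* at time $t$ if it has belonged to some $T_s$ with $s\le t$. Let $G_t$ be the graph of known edges. The history $\mathcal H_t$ records the rings, their results and the weights of known edges.

An exchange $X$ for $T_t$ is *closed* if all edges of $F_X$ are known, and *open* otherwise. It is *live* if it is open and has never been rejected. A ring of a live exchange is a *test*. No exchange is tested twice.

Given $\mathcal H_t$, the unknown weights are independent exponential variables conditioned on $w(f)\ge\ell(f)$ for all $f$ and on $w(F_Y)\ge S_Y$ for all rejected $Y$. This event is increasing. By Harris' inequality, a live exchange with $u$ unknown edges is therefore performed at rate at most $\bar S_X^{\,u}$. If $u=k$, it is performed and inserts an edge lighter than $y$ at rate at most $ky\bar S_X^{\,k-1}$.

Link two edges of $R_X$ if their distance in $G_t$ is at most $2k$, and call the resulting components *clusters*. The exchange is *generic* if it has $k$ clusters. Its trail is then a cycle of length $2k$, and all of $F_X$ is unknown. An open exchange with $r$ clusters has at least $r$ unknown edges, since its trail passes between clusters only along unknown edges.

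An exchange is performed *near* a vertex $a$ if it touches a vertex whose distance from $a$ in the graph of known edges, just before the exchange, is at most $2k$.

**Lemma 3.1.** *(a) Suppose that a closed exchange $Z$ is performed, and let $f$ be an edge of its trail with end $a$. Then either $Z$ was performed earlier as a generic exchange, or a nongeneric open exchange was performed near $a$ no earlier than $f$ became known.*

*(b) Until a nongeneric open exchange is performed near $a$, no known edge at $a$ is inserted.*

**Proof.** A generic exchange $Y$ creates only one cycle of length at most $2k$, namely its own trail. Indeed, a new short cycle consists of edges of $F_Y$ and previously known paths, and each such path must join the two ends of one edge of $R_Y$. The cycle therefore uses all of $F_Y$, and the paths are the edges of $R_Y$.

To prove (a), take a cycle through $f$ in the trail of $Z$. By (B1), it was completed by an open exchange $Y$, performed near $a$ no earlier than $f$ became known. If $Y$ was generic, then $Y$ and $Z$ have the same trail. The reverse of $Y$ is not improving, so $Z=Y$.

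To prove (b), consider the first exchange that inserts a known edge at $a$. If it is open, it is nongeneric and touches $a$. If it is closed, it cannot repeat a generic exchange, since the edge removed at $a$ would have been reinserted earlier. Now apply (a). □

The *outcome* of a generic test of $X$ is the vector of weights on $F_X$ if $X$ is performed, and "rejected" otherwise. The *ideal law* is the law of the outcome when these weights are independent exponential variables of mean 1. Its acceptance probability $p(S_X)$ satisfies $c\bar S_X^{\,k}\le p(S_X)\le\bar S_X^{\,k}$.

Given ideal acceptance, the sum of the new weights has density proportional to $s^{k-1}e^{-s}$ on $[0,S_X]$, and their proportions are independent of the sum and uniform on the simplex. Hence each new weight is stochastically at most $US_X$, where $U$ has density $k(1-u)^{k-1}$ on $[0,1]$. We have
$$\mathbb EU=\frac1{k+1},\qquad \Pr(U\le u)\ge u,\qquad k\,\mathbb EU^{x}=\frac{k\cdot k!}{(x+1)\cdots(x+k)}.\tag{2}$$

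A live generic exchange $X$ is *spoiled* if some rejected $Y$ has $F_Y\cap F_X\ne\emptyset$ and $w(F_Y-F_X)<S_Y$. Put
$$q_X=\Pr(X\text{ is spoiled}\mid\mathcal H_t),\qquad \delta_X=q_X\bar S_X^{\,k}+\ell(F_X)\bar S_X^{\,k-1}.$$
Call $X$ *sound* if $q_X\le1/2$ and $\ell(F_X)\le S_X/2$. If $X$ is not sound, then $\bar S_X^{\,k}\le2\delta_X$.

**Lemma 3.2.** *Given $\mathcal H_t$, the law of the outcome of a live generic $X$ is within total variation distance $\delta_X$ of the ideal law. A sound $X$ is performed, and gains at least $S_X/4$, at rate at least $c\bar S_X^{\,k}$.*

**Proof.** Condition also on all weights outside $F_X$. This decides whether $X$ is spoiled. If it is, both acceptance probabilities are at most $\bar S_X^{\,k}$, by Harris' inequality.

If it is not, the earlier rejections put no constraint on $F_X$, whose weights are then independent shifted exponential variables. The ideal law exceeds the actual one only on acceptances with some weight below its shift. These have ideal probability at most $\ell(F_X)\bar S_X^{\,k-1}$. In this case the sum of the $k$ excesses over the shifts is at most $S_X/4$ with probability at least $c\bar S_X^{\,k}$, which gives the second claim. □

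We attach to each generic test an *ideal outcome*, which has the ideal law given the past and differs from the actual outcome with probability at most $\delta_X$. It is generated from the history, the actual outcome and independent randomness. Adding it to the history thus reveals nothing more about unknown weights. The test is *faulty* if the two outcomes differ.

Put $\Delta=L^{10}$ and $\Lambda=L^{11}$. While $G_t$ has maximum degree at most $\Delta$, (B2) shows that each edge of $T_t$ is removed by at least $3c_1n^{k-1}$ generic exchanges, for a constant $c_1>0$. Choose a constant $c_0\le1$ such that at most $c_1n^{k-1}/(4c_0)$ exchanges for any base remove a given edge.

The *age* of an edge is the total time it has spent in the current base. The edge is *young* while its age is at most $c_0$, and *old* afterwards. Let $\zeta_0$ be the first time that one of the following conditions fails.

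(S1) $G_t$ has maximum degree at most $\Delta$, and all known weights are at most $3L$.

(S2) Every exchange has been live for total time less than $L$.

(S3) Every known edge $e$ satisfies $\min\{\mathrm{age}(e),c_0\}\,(\bar w(e)/\theta)^k<\Lambda$.

(S4) Every edge has been in the removed set of at most $c_1n^{k-1}$ tests while young.

Let $G$ be the union of the $G_t$ with $t<\zeta_0$. Let $t_X$ be the total time for which $X$ is live before $\zeta_0$. By (S2), and (S3) applied to the driver,
$$t_X=\tilde O\big(\min\{1,(\theta/\bar h_X)^k\}\big),\qquad t_X\bar S_X^{\,u}=\tilde O\big(\min\{h_X,\theta\}^u\big)\quad(1\le u\le k).\tag{3}$$

**Lemma 3.3.** *W.o.p., every vertex is touched by only $\tilde O(n^{k-1-1/k})$ exchanges that are spoiled at some time before $\zeta_0$.*

**Proof.** Call $(Y,J)$ a *witness of order $j$* if $Y$ is tested before $\zeta_0$, the set $J\subseteq F_Y$ has $j\ge1$ edges, and every edge of $F_Y-J$ is lighter than $S_Y$. By Chernoff's bound, w.o.p. every vertex meets $O(n\bar h)$ edges lighter than $kh$, for each $h=2^i\theta$ with $i\ge0$.

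Fix a vertex $b$ and one of the $O(\ln n)$ relevant values of $h$. We count the candidates $(Y,J)$ that touch $b$ and have $R_Y\subseteq G$ and $h/2<h_Y\le h$, where for $i=0$ we take all $h_Y\le\theta$. Delete one edge of $J$ from the trail and build the rest outward from $b$. There are at most $\Delta$ choices for each removed edge, $2n$ for each other edge of $J$, and $O(n\bar h)$ for each remaining edge. This gives $\tilde O(n^{j-1}(n\bar h)^{k-j})$ candidates.

By (3), their total live time is $\tilde O(\bar h^{-j})=\tilde O(\theta^{-j})$. Apply (1) in the filtration in which all weights are revealed at the outset. W.o.p., every vertex is touched by $\tilde O(n^{j-j/k})$ witnesses of order $j$.

Now let $X$ touch $a$ and be spoiled by $Y$. Then $(Y,J)$ is a witness for $J=F_X\cap F_Y$. We have $j=|J|<k$. Otherwise $R_Y=R_X$, since $R_X$ contains all known edges between vertices of $X$, and $X=Y$ would not be live. Thus at least $j+1$ edges of $R_X$ meet $J$, and given $J$ each of them has $\tilde O(1)$ choices.

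If the removed edge at $a$ is among them, there are $\tilde O(n^{j-j/k})$ choices of witness and $\tilde O(n^{k-j-1})$ completions to $X$. Otherwise these numbers are $\tilde O(n^{1+j-j/k})$ and $\tilde O(n^{k-j-2})$. Both products are $\tilde O(n^{k-1-1/k})$. □

Let $\mathcal B$ be the exceptional event of Lemma 3.3, so that $\Pr(\mathcal B)\le e^{-cL}$. Let $\zeta$ be the minimum of $\zeta_0$ and the first time that $\Pr(\mathcal B\mid\mathcal H_t)\ge e^{-cL/2}$. By Doob's maximal inequality, $\zeta=\zeta_0$ w.o.p. Below, sums over $X$ run over the exchanges that are live and generic at the time in question.

**Lemma 3.4.** *(a) For $t<\zeta$ and every vertex $a$,*
$$\sum_{X\text{ touches }a}\big(q_X+\ell(F_X)/\theta\big)=\tilde O(n^{k-1-1/k}).$$
*Every young edge $e\in T_t$ is removed by at least $c_1n^{k-1}$ live generic exchanges, and by that many sound ones if $w(e)\ge\theta$.*

*(b) W.o.p., $\int_0^\zeta\sum_{X\text{ touches }a}\delta_X\,dt=\tilde O(n^{-1/k})$ for every $a$.*

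*(c) Up to time $\zeta$, the compensator of the number of nongeneric open exchanges performed is $\tilde O(n^{-1/k})$ for those touching a given vertex. For those with driver $e$ it is $\tilde O(n^{-1/k}\min\{1,w(e)/\theta\})$.*

**Proof.** The sum of $\ell(F_X)$ over all exchanges that touch $a$ and are generic at some time before $\zeta_0$ is $\tilde O(n^{k-2})$. To see this, fix an edge $f\in F_X$. The edges $f$ meeting a removed edge at $a$ have total shift $\tilde O(1)$, and each has $\tilde O(n^{k-2})$ completions. The others have total shift $\tilde O(n)$, and each has $\tilde O(n^{k-3})$ completions.

This bound, Lemma 3.3 and the definition of $\zeta$ give the estimate in (a). The rest of (a) follows from (S4) and Markov's inequality.

For (b), the shifts contribute $\tilde O(n^{k-2}\theta^{k-1})=\tilde O(n^{-1/k})$ by (3). Let $A_t$ be the remaining integral up to time $t$. Let $\sigma$ be a stopping time, and work on $\{\sigma<\zeta\}$. In $\mathbb E(A_\zeta-A_\sigma\mid\mathcal H_\sigma)$ we may replace $q_X$ by the indicator that $X$ is spoiled. By (3) and Lemma 3.3, this expectation is at most
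$$B=\tilde O(\theta^kn^{k-1-1/k})+n^{O(1)}e^{-cL/2}=\tilde O(n^{-1/k}).$$
Each further increase of $A$ by $2B$ thus has conditional probability at most $1/2$. Hence $A_\zeta\le2BL$ w.o.p.

For (c), only $\tilde O(n^{r-1})$ exchanges touching a given vertex ever have $r$ clusters before $\zeta$. While such an exchange is live with $r$ clusters, it is performed at rate at most $\bar S_X^{\,r}$. Now use (3) and the bound $n^{r-1}\theta^r\le n^{-1/k}$ for $r\le k-1$. □

By (1) and Lemmas 3.1(b) and 3.4, the following hold w.o.p. up to time $\zeta$. Only $o(n)$ nongeneric open exchanges are performed, only $o(n)$ distinct edges are reinserted, and the unsound exchanges contribute $o(n)$ to $\int\sum_X\bar S_X^{\,k}\,dt$.

**Lemma 3.5.** *There is a constant $j_0\ge1$ with the following property. Let $t^*$ be the first time that $w(T_t)\le2^{j_0}n\theta$, or $\zeta$ if this is earlier. Then w.o.p.*

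*(a) $t^*<c_0/2$;*

*(b) only $O(n)$ edges belong to the current base at some time in $[t^*,\zeta)$;*

*(c) $\int_0^\zeta\sum_X\bar S_X^{\,k}\,dt=O(n\ln n)$ and $\int_0^\zeta\sum_{X\text{ sound}}\bar S_X^{\,k-1}\,dt=O(n/\theta)$;*

*(d) the edges that become old before $\zeta$ satisfy $\sum\bar w(e)^k=O(n^{2-k})$.*

**Proof.** Put $g(s)=s\bar s^{\,k}$ and $x_j=2^j\theta$. *Phase $j$* is the interval of times $t<\zeta$ with $nx_j<w(T_t)\le nx_{j+1}$. The total gain in this phase is at most $nx_{j+1}$, and a single gain is at most $3kL$. Lemma 3.2 and (1) give
$$\int_{\text{phase }j}\ \sum_{X\text{ sound}}g(S_X)\,dt=O(nx_j).\tag{4}$$

Before time $c_0$ all edges are young. In phase $j\ge1$, the edges of weight at least $x_j/2$ carry at least half of the weight. By Lemma 3.4(a), the integrand in (4) is then at least $cn^kx_j\bar x_j^{\,k}$. So the part of phase $j$ before $c_0$ has length $O((\theta/\bar x_j)^k)$. There are $O(\ln n)$ phases, and their lengths for $j\ge j_0$ sum to less than $c_0/2$ if $j_0$ is large. This proves (a).

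It also shows that, for $j\ge j_0$, the total live time of all exchanges in phase $j$ is $O(n\bar x_j^{-k})$. Split the sound exchanges according to whether $S_X\le x_j$, and use (4) for the others. In phase $j$, the integrals of $\sum\bar S_X^{\,k}$ and $\sum\bar S_X^{\,k-1}$ over sound exchanges are then $O(n)$ and $O(n/\bar x_j)$, respectively.

If $t^*=\zeta$, we are done. Otherwise let $M\ge n$ be the number of edges in (b). After $t^*$ there are $O(M^k)$ tests, so the total live time is $O(M^k)$ by (1). As in (4), the integral of $\sum g(S_X)$ over sound exchanges is $O(n\theta)$. Hence, for every $x>0$,
$$\int_{t^*}^\zeta\sum_X\bar S_X^{\,k}\,dt\le Cx^kM^k+Cn\theta/x+o(n).\tag{5}$$
By (1), $M$ is at most $O(n)$ plus a constant multiple of this integral. Taking $x^{k+1}=n\theta/M^k$ gives
$$M\le Cn+Cn^{1/(k+1)}M^{k/(k+1)},$$
which proves (b).

With $x=\theta$, the integral in (5) is $O(n)$. The same splitting gives $O(n/\theta)$ for the exponent $k-1$. Adding the earlier phases proves (c).

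Finally, an old edge $e$ has spent time $c_0/2$ in the base as a young edge after $t^*$. By Lemma 3.4(a), it contributes at least $cn^{k-1}\bar w(e)^k$ to the integral in (5), with each exchange counted at most $k$ times. This proves (d). □

**Lemma 3.6.** *W.o.p., $\zeta=\infty$.*

**Proof.** We show that w.o.p. none of (S1)–(S4) fails at time $\zeta$. The weight bound in (S1) and condition (S2) follow from exponential tails. Condition (S4) follows from (1) and the choice of $c_0$.

Condition (S3) is trivial if $w(e)<\theta$. Otherwise, while $e$ is young and in the base, generic exchanges remove it at rate at least $c(\bar w(e)/\theta)^k$, by Lemmas 3.2 and 3.4(a). Each removal adds a known edge at an end of $e$, so there are $O(\Delta)$ of them. By (1), the left side of (S3) is $O(\Delta)<\Lambda$.

It remains to bound the degree of a vertex $a$. A *disturbance* is one of the following events:

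- a faulty test touching $a$;
- a nongeneric open exchange performed near $a$;
- an ideal acceptance of a generic exchange touching $a$ whose driver is young and not incident with $a$.

The first two kinds have compensator $o(1)$, by Lemma 3.4. By Lemma 3.4(a), the third kind has rate at most
$$O(n^{k-2})\sum_{e\in T_t\text{ young}}\bar w(e)^k=O(1/n)\sum_X\bar S_X^{\,k},$$
so its compensator is $O(\ln n)$ by Lemma 3.5(c). Thus w.o.p. there are $O(L)$ disturbances.

Consider an interval between consecutive disturbances. Suppose a generic exchange inserts an edge at $a$ during this interval. By Lemma 3.1(a), within the interval this edge can first be removed only by a generic exchange, which inserts another new edge at $a$. Since $a$ has degree at most 2 in the base, the new edges at $a$ in the interval form at most two *runs* $f_0,f_1,\ldots$, where $f_{i+1}$ is inserted by the first removal of $f_i$. The driver of that exchange is either $f_i$ or another edge which is old. We call these steps *own* and *foreign*, respectively.

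We claim that w.o.p. every run has length at most $L^8$. If a run is ended by a faulty test that would ideally have continued it, let it take this last step with the ideal weight. Then all steps follow the ideal law conditioned on acceptance.

First suppose that $w(f_i)\le\theta$. Consider the generic tests that remove $f_i$ and whose driver is $f_i$ or is old. By (S4) and Lemma 3.5(a,b), there are $O(n^{k-1})$ with driver $f_i$, and $O(n^{k-2})$ with any other given old driver. By Lemma 3.5(d), their ideal acceptance probabilities $p$ sum to at most a constant $C_0$. Each is at most $1/2$, by (S3).

End the run also if this sum would exceed $C_0$. This changes nothing on the event of Lemma 3.5. The indicator that none of these tests has been ideally accepted, divided by the running product of the factors $1-p$, is a martingale of mean 1 bounded by $e^{2C_0}$. So the run ends at $f_i$ with conditional probability at least $e^{-2C_0}$.

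Now let $f_i$ be arbitrary. In an own step $S_X\le kw(f_i)$, so by (2) the expected weight is multiplied by at most $k/(k+1)$. Hence, for a suitable $m=O(\ln n)$, the probability of $m$ consecutive own steps ending at a weight above $\theta$ is at most $1/2$. In a foreign step $S_X=O(\theta\Lambda^{1/k})$ by (S3), so the new weight is at most $\theta$ with probability at least $c\Lambda^{-1/k}$.

Consequently, within $m$ steps the run ends or reaches a weight at most $\theta$ with probability at least $c\Lambda^{-1/k}$. It therefore ends in any block of $L$ steps with conditional probability at least $cL^{-11/2}$. Taking $L^7$ blocks, and a union bound over $a$ and $f_0$, proves the claim.

The degree of $a$ is thus $O(L^9)<\Delta$. □

## 4. Characterization

We begin with starts in which many edges are heavy. For these the order of the final weight is determined exactly.

**Theorem 4.1.** *Assume (B1) and (B2), and let $\ln^2n\le L\le n^{\varepsilon_0}$. For every $L$-start, $w(T_\infty)\le Cn^{1/k}$ with probability at least $1-e^{-cL}$. If at least $n/2$ edges of $T_0$ have weight at least $\theta$, then with the same probability also $w(T_\infty)\ge cn^{1/k}$.*

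**Proof.** The upper bound follows from Lemmas 3.5(a) and 3.6.

Let $\eta>0$ be a small constant. A sound exchange inserts an edge lighter than $\eta\theta$ at rate at most $k\eta\theta\bar S_X^{\,k-1}$. By Lemma 3.5(c) and (1), sound exchanges insert at most $C\eta n+O(L)$ such edges. All other exchanges together make only $o(n)$ edges known. So at most $3n/4$ edges lighter than $\eta\theta$ ever become known, and $w(T_\infty)\ge\eta n\theta/4$. □

**Theorem 4.2.** *Assume (B1) and (B2), and let $L=\ln^2n$. Consider an $L$-start for which $\Phi=\sum_{e\in T_0}\varphi(w(e))$ is at least $1/\ln n$. With probability $1-o(1)$,*
$$(\ln n)^{-C}\min\{\Phi,n^{1/k}\}\le w(T_\infty)\le(\ln n)^{C}\min\{\Phi,n^{1/k}\}.$$

**Proof.** All processes are stopped at $\zeta$, which is infinite w.o.p. Put $\tau=\theta L^D$ for a large constant $D$. Call an edge *heavy* if its weight exceeds $\tau$, and put $\rho_e=(\bar w(e)/\theta)^k$. By (S3), heavy edges are young. In particular $T_\infty$ has none, since its edges stay forever.

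For a heavy $e\in T_t$, exchanges with driver $e$ are performed at rate $O(\rho_e)$. We claim that
$$\text{faulty tests and performed nongeneric exchanges with driver }e\text{ have total rate at most }\rho_e/L^2.\tag{6}$$
Faulty tests have rate $\tilde O(n^{-1/k})\rho_e$, by Lemma 3.4(a). Nongeneric open exchanges have rate $\sum_{r<k}\tilde O(n^{r-1}\bar w(e)^r)=\tilde O(n^{-1/k})\rho_e$. There are $\tilde O(1)$ closed exchanges removing $e$, with an exponent independent of $D$, while $\rho_e\ge L^{Dk}$. This proves (6) for large $D$.

*Upper bound.* Let $\beta=\alpha+1/\ln n$, and put
$$\varphi_+(x)=\min\{x,(k\tau)^{1-\beta}x^\beta\},\qquad P_t=\sum_{e\in T_t}\varphi_+(w(e)).$$
An exchange whose driver is not heavy involves only weights at most $k\tau$ when performed, so it decreases $P_t$.

Consider an ideal acceptance of $X$. By (2), the expected sum of $\varphi_+$ over the new edges is at most
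$$k\,\mathbb E\varphi_+(US_X)\le(1-c/\ln n)\,\varphi_+(S_X).$$
By subadditivity, the sum over the removed edges is at least $\varphi_+(S_X)$.

Every heavy edge is removed by at least $c_1n^{k-1}$ live generic exchanges, and an exchange with driver $e$ changes $P_t$ by $O(\varphi_+(w(e)))$. Together with (6), this bounds the drift of $P_t$ by
$$\sum_{e\in T_t\text{ heavy}}\rho_e\,\varphi_+(w(e))\Big(-\frac c{\ln n}+\frac C{L^2}\Big)\le0.$$
So $P_t$ is a nonnegative supermartingale. We have $P_0=\tilde O(\Phi)$, and $P_\infty=w(T_\infty)$ when $\zeta=\infty$. Markov's inequality and Theorem 4.1 give the upper bound.

*Lower bound.* Put $\mu_t=\sum_{e\in G_t}\min\{1,w(e)/\theta\}$ and $\mu=\mu_\infty$. We first show that w.o.p.
$$\mu=\tilde O\big(w(T_\infty)/\theta+1\big).\tag{7}$$

Call a vertex *marked* if a nongeneric open exchange is performed near it. By Lemma 3.4(c) and (1), the number of these exchanges, and hence of marked vertices, is $\tilde O(n^{-1/k}\mu+1)$.

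Let $y\le\theta$. By (3), the number of edges lighter than $y$ inserted by generic exchanges with driver $e$ has compensator
$$\tilde O\big(n^{k-1}y\min\{w(e),\theta\}^{k-1}\big)=\tilde O\big((y/\theta)\min\{1,w(e)/\theta\}\big).$$
Hence $N=|T_\infty-T_0|$ satisfies
$$N\le w(T_\infty)/y+\tilde O\big((y/\theta+n^{-1/k})\mu+1\big).$$

By Lemma 3.1(b), each end of an edge of $G-T_\infty$ is marked or meets an edge of $T_\infty-T_0$. Since $G$ has maximum degree at most $\Delta$,
$$\mu\le w(T_\infty)/\theta+|G-T_\infty|\le\tilde O\big(w(T_\infty)/y+(y/\theta+n^{-1/k})\mu+1\big).$$
Choose $y$ to be $\theta$ divided by a large constant power of $L$. The coefficient of $\mu$ on the right is then below $1/2$, and (7) follows.

It remains to prove that $\min\{\Phi/\theta,n\}=\tilde O(\mu)$. Put
$$\gamma=\alpha-\frac1{\ln n},\qquad b=L^{-2},\qquad\psi(x)=\Big(\frac{\min\{x,b\}}\theta\Big)^{\gamma},\qquad Q_t=\sum_{e\in T_t\text{ heavy}}\psi(w(e)).$$
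Then $\Phi/\theta=\tilde O(\mu_0+Q_0)$. If $Q_0\le\theta^{-(1+\alpha)/2}$, the assumption on $\Phi$ gives $\Phi/\theta=\tilde O(\mu_0)$, and we are done. So assume that $Q_0$ is larger. Stop the process also when $\mu_t$ exceeds $n/L^3$, since in that case we are done as well.

Define $Q'_t$ as follows. It starts at $Q_0$ and changes only when an exchange with heavy driver is performed. It then changes by the increment of $Q_t$, plus $k\psi(\tau)$ if the exchange is generic. The other exchanges do not decrease $Q_t$, and each heavy edge is removed by at most $\Delta$ generic exchanges. Thus
$$Q'_t\le Q_t+\tilde O(\mu_t).\tag{8}$$

Let $e\in T_t$ be heavy. Since $T_t$ has at most $n/L^3$ heavy edges, exchanges with driver $e$ that remove a second heavy edge are performed at rate $O(\rho_e/L^3)$. At least $cn^{k-1}$ live generic exchanges remove $e$ and no other heavy edge. When one of these is performed, $Q'$ changes by at least the sum of $\psi$ over the new edges minus $\psi(w(e))$.

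Under the ideal law given acceptance, the new weights increase stochastically with $S_X$. We may therefore replace $S_X$ by $s=\min\{w(e),b\}$. For this threshold, their density is at least $e^{-b}$ times the uniform density on the solid simplex. By (2), the expected sum of $\psi$ over the new edges is at least
$$e^{-b}k\,\mathbb EU^\gamma\,\psi(s)\ge(1+c/\ln n)\,\psi(w(e)).$$

By (6), the exchanges with driver $e$ therefore give $Q'$ a drift of at least $c\rho_e\psi(w(e))/\ln n$. Their jumps are $O(\psi(w(e)))$, and $\psi\le\theta^{-\alpha}$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we see that $\exp(-\lambda Q'_t)$ is a supermartingale for $\lambda=c'\theta^\alpha/\ln n$ with a small constant $c'$.

Since $\lambda Q_0\to\infty$, with probability $1-o(1)$ the process $Q'$ never falls below $Q_0/2$. If the search ends without being stopped, then $Q_\infty=0$, and (8) gives $Q_0=\tilde O(\mu)$. Together with (7), this proves the lower bound. □

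**Remarks.** 1. A heavier start can be polynomially better. Let $k=2$. A start whose edges all weigh $n^{-0.9}$ ends at weight $n^{0.1+o(1)}$. A start with $\lfloor n^{0.2}\rfloor$ edges of weight 1 and all others of weight $1/n$ ends at polylogarithmic weight.

2. Theorem 4.1 also holds for weights uniform on $[0,1]$, with zero shifts. Besides independence, its proof uses only the bounds $\Pr(\xi_f\le x)\le x$ and $c\bar S^{\,k}\le p(S)\le\bar S^{\,k}$, and two facts about an ideal acceptance. These are that each new weight has mean at most $S/(k+1)$, and that it is stochastically at most $US$ when $S\le1$. For uniform weights the second is an equality in law. The first holds because, given the proportions of the new weights, their sum has density proportional to $s^{k-1}$ on an initial part of $[0,S]$.

## 5. Applications to TSP

For STSP we take $K=K_n$. For ATSP we represent an arc $uv$ by the edge $uv'$ of a bipartite graph, so that tours become perfect matchings. In both cases (B1) holds for $n>2k$.

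To check (B2), list the chosen edges as $a_1b_1,\ldots,a_kb_k$ in the order and direction of the tour. For STSP, insert $a_1a_2$, $b_{k-1}b_k$ and $b_ia_{i+2}$ for $1\le i\le k-2$. This reverses $k-1$ consecutive segments and is a sequential exchange. For ATSP, insert the arcs $a_ib_{i+1}$, with indices modulo $k$. The new successor structure visits the segments in steps of two, so it is a tour when $k$ is odd.

In this section all weights are independent exponential variables of mean 1, and $k$ is odd in the case of ATSP.

**Theorem 5.1.** *There is an $\varepsilon=\varepsilon(k)>0$ with the following property. Choose a list of at most $\exp(n^\varepsilon)$ tours independently of the weights, and run $k$-opt from each of them. With probability $1-o(1)$, every run ends at a weight between $cn^{1/k}$ and $Cn^{1/k}$.*

**Proof.** Take $L=n^{\varepsilon_0}$ and $\varepsilon=\varepsilon_0/2$. Fix a tour of the list and condition on its weights. W.o.p. this gives an $L$-start with zero shifts in which at least $n/2$ edges weigh at least $\theta$. Apply Theorem 4.1 and a union bound. □

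The theorem covers any rule that selects its start from such a list after seeing the weights. One example is the best of polynomially many random tours. Another is the lightest tour in a fixed Hamilton decomposition of the complete digraph, which exists for $n\ne4,6$ [14]. That tour is no heavier than the average. Hence, on every instance, it is no heavier than at least $(n-2)!$ tours [8,13]. Both starts are robust in the sense of domination analysis, yet both lead to weight $\Theta(n^{1/k})$.

We now interpolate between the greedy start and a random one. Run the greedy algorithm until $m$ edges are missing, and complete the tour without looking at the weights of unchosen edges. Call the result the *$m$-truncated greedy tour*.

**Theorem 5.2.** *Let $0\le m\le n$. With probability $1-o(1)$, $k$-opt started at the $m$-truncated greedy tour ends within a factor $(\ln n)^{C}$ of*
$$\min\big\{1+m\,n^{-(1-\alpha)(1-1/k)},\ n^{1/k}\big\}.$$

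**Proof.** For an edge $f$ not chosen by the greedy algorithm, let $\ell(f)$ be the weight of the last edge chosen while $f$ was still feasible, or 0 if there is none. By lack of memory, given the greedy run, the differences $w(f)-\ell(f)$ are independent exponential variables of mean 1.

When $j$ edges are missing, at least $j^2/4$ edges are feasible, and at most $2j$ of them meet any one vertex. So the next chosen weight exceeds the previous one by at most $4\xi_j/j^2$, with independent exponential variables $\xi_j$. The chosen edges therefore weigh at most $4\sum_j\xi_j/j$ in total, and the shifts at any vertex sum to at most $8\sum_j\xi_j/j$. With probability $1-o(1)$, both quantities are $O(\ln n)$. After revealing the $m$ completing edges, we have an $L$-start with $L=\ln^2n$, again with probability $1-o(1)$.

Clearly $\Phi\le O(\ln n)+m\theta^{1-\alpha}L$. With probability $1-o(1)$, at most $n/2$ edges of $K$ are lighter than $1/(8n)$, so $\Phi\ge1/16$. If $m\ge\ln n$, then with probability $1-o(1)$ at least $m/4$ completing edges weigh at least 1, so $\Phi\ge m\theta^{1-\alpha}/4$. Now apply Theorem 4.2. □

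For 2-opt, the two changes of behavior occur at
$$m=n^{(5-\sqrt{17})/4}=n^{0.219\ldots}\qquad\text{and}\qquad m=n^{(7-\sqrt{17})/4}=n^{0.719\ldots}.$$
For 3-opt they occur at about $n^{0.168}$ and $n^{0.501}$. The proof also recovers the well-known fact that the complete greedy tour weighs $O(\ln n)$. With no improvement at all, it thus beats every run in Theorem 5.1 by a factor $\Omega(n^{1/k}/\ln n)$.

**Remark.** Our proofs use the uniformly random choice of an improving exchange. They do not cover best improvement, a fixed scanning order or simulated annealing. Nor do they cover starts built by insertion heuristics, which leave dependent weights behind.

## 6. Applications to other problems

The failure of local search in Theorem 5.1 has nothing to do with NP-hardness. In the assignment problem the bases are the perfect matchings of $K_{n,n}$. In the perfect matching problem they are those of $K_{2n}$. Both problems are polynomially solvable, and with exponential weights the expected optimal assignment tends to $\pi^2/6$ [1].

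**Proposition 6.1.** *For every fixed $k\ge2$ and independent exponential weights of mean 1, Theorems 5.1 and 5.2 hold for the assignment problem and the perfect matching problem, with tours replaced by perfect matchings.*

**Proof.** Condition (B1) is immediate. Given matching edges $a_1b_1,\ldots,a_kb_k$, with all $a_i$ on one side in the bipartite case, inserting the edges $a_ib_{i+1}$ proves (B2). When the greedy algorithm lacks $j$ edges, at least $j^2$ edges are feasible and at most $2j$ of them meet any vertex. The proofs of Theorems 5.1 and 5.2 use no other properties of tours. □
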